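# On the 0.63n Rank Barrier in Wide Random Hardmax Networks: A Depth Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ orthonormal tokens, a hardmax attention head with Gaussian weights has expected rank at most $(1-1/e)n+O(1)\approx0.63n$. Experiments suggest that deeper layers obey a smaller bound. We study how deep a network must be before this can happen. Our model has skip connections, normalization, independent Gaussian weights, a fixed number of hardmax heads, width at least $n^{18}$, and no feed-forward blocks. For orthonormal inputs, one head and the usual residual weighting, we prove that (i) the rank is $(1-1/e+o(1))n$ up to depth $n^{\gamma-\epsilon}$, and (ii) it is $o(n)$ at all depths beyond $n^{\gamma+\epsilon}$. The exponent is

$$\gamma=\sum_{k\ge2}\frac1{2^k-1}=0.606695\ldots,$$

the Erdős–Borwein constant minus one. The collapse is caused by rare runs of layers in which two tokens select the same key and fuse permanently. For other residual weights and head numbers, a one-dimensional control problem gives a lower bound on the exponent, and this bound is sharp whenever it is below one. With three or more heads, the barrier is attained up to depth $n^{1-\epsilon}$.

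## 1 Introduction

Transformers mix information across a sequence through attention matrices, and the rank of such a matrix limits how many independent messages a head can deliver. For hardmax attention, the rank is the number of distinct keys selected.

The paper *On the Limitation and Redundancy of Transformers: A Rank Perspective* (Anonymous) identifies a *low-rank barrier* at initialization. For Gaussian weights and $n$ orthonormal tokens, the expected hardmax rank is at most $(1-1/e)n+O(1)$, whatever the head dimension. That theorem covers one layer. The same paper reports lower ranks in the later layers of an eight-layer Transformer, which raises the question of how far the bound can be improved with depth.

Neither that theorem nor its extension to almost orthonormal inputs can be iterated. After one layer, a constant fraction of the tokens already have a partner with inner product of order one, and these correlations influence all later selections. We follow this dependent process through polynomially many layers.

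For wide hardmax networks without feed-forward blocks, started from orthonormal inputs, our contributions are as follows.

1. **A lower bound on the rank.** The barrier is attained up to an explicit polynomial depth. The constant $1-1/e$ cannot be lowered at any of these layers.
2. **A matching collapse theorem.** When the depth exponent is below one, it is exact. For one head with the usual residual weighting, it equals $0.606695\ldots$.
3. **A separation between head numbers.** At the same width and the usual residual weighting, two heads retain rank about $0.63n$ up to depth $n^{1-\epsilon}$. This is polynomially longer than one head does.

Section 2 defines the network, and Section 3 states and discusses the results. Related work is in Appendix A, and the proofs are in Appendix B.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_K$ for the $L^K$ norm of a random variable. Logarithms are natural. Limits are taken as $n\to\infty$, and $n$ is assumed large. Constants $c,C>0$ may depend on fixed parameters, but not on $n$, the width or the layer.

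## 2 Problem Formulation

Fix the number of heads $h\ge1$ and a residual weight $\alpha\in(0,1)$. Let $d=hd_h$. The tokens at time $\ell\ge0$ are the rows $\mathbf x_{\ell,i}$ of $\mathbf X_\ell\in\mathbb R^{n\times d}$. Layer $\ell$ acts as follows.

(i) It draws $\mathbf W_q^{(s)},\mathbf W_k^{(s)},\mathbf W_v^{(s)}\in\mathbb R^{d\times d_h}$ for $s\in[h]$, and $\mathbf W_o\in\mathbb R^{d\times d}$. All entries are independent $\mathcal N(0,1/d)$ variables, drawn afresh in each layer.

(ii) Head $s$ computes

$$\mathbf A_\ell^{(s)}=\operatorname{hardmax}\big(\mathbf X_\ell\mathbf W_q^{(s)}\mathbf W_k^{(s)\top}\mathbf X_\ell^\top\big).$$

Row $i$ of this matrix has a single one, in the column $\pi_s(i)$ of largest score. Ties go to the least index.

(iii) The output is

$$\mathbf X_{\ell+1}=\operatorname{Norm}\Big(\sqrt{1-\alpha}\,\mathbf X_\ell+\sqrt\alpha\,\operatorname{Concat}_{s\in[h]}\big(\mathbf A_\ell^{(s)}\mathbf X_\ell\mathbf W_v^{(s)}\big)\mathbf W_o\Big),\tag{1}$$

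where Norm rescales each row to unit length.

The usual block $\operatorname{Norm}(\mathbf X+\operatorname{MultiHeadAttn}(\mathbf X))$ corresponds to $\alpha=1/2$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

Put $\psi(r)=(1-r)/(1+r)$. A *schedule* is a sequence $k_0,k_1,\ldots\in\{0,\dots,h\}$ for which the recursion

$$r_0=0,\qquad r_{u+1}=(1-\alpha)r_u+\alpha k_u/h\tag{2}$$

satisfies $r_u\to1$. Its *cost* is $\sum_uk_u\psi(r_u)$. Let $\Lambda=\Lambda(h,\alpha)$ be the infimum of the costs, and set

$$\gamma=\min\{\Lambda,2\}-1.$$

**Proposition 1.** *We have $1<\Lambda<\infty$ and $\Lambda\ge(h\log2)/\alpha$. For one head,*

$$\Lambda(1,\alpha)=\sum_{u\ge0}\frac{(1-\alpha)^u}{2-(1-\alpha)^u}.$$

### 3.2 Main Results

**Theorem 1.** *Consider the network (1) with fixed $h$ and $\alpha$, width $d\ge n^{18}$, and $\mathbf X_0\mathbf X_0^\top=\mathbf I_n$. Fix $\epsilon>0$.*

*(a) For every head $s$,*

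$$\max_{0\le\ell\le n^{\gamma-\epsilon}}\mathbb E\left|\frac{\operatorname{rank}\mathbf A_\ell^{(s)}}n-\Big(1-\frac1e\Big)\right|\to0.$$

*(b) If $\Lambda<2$, then with probability tending to one,*

$$\operatorname{rank}\mathbf A_\ell^{(s)}\le\frac n{\log n}\qquad\text{for all }\ell\ge n^{\gamma+\epsilon}\text{ and all }s\in[h].$$

Substituting Proposition 1 gives the following cases.

**Corollary 1.** *Under the assumptions of Theorem 1:*

- *If $h=1$ and $\alpha=1/2$, both parts hold with $\gamma=\sum_{k\ge2}(2^k-1)^{-1}=0.606695\ldots$.*
- *If $h\ge3$, or if $h=2$ and $\alpha\le\log2$, part (a) holds with $\gamma=1$.*

**Remark 1.** When $\Lambda\ge2$, we prove only the lower bound (a). We do not prove a matching collapse in that case.

**Remark 2.** The exponent $18$ is not optimized, and the width may be arbitrarily larger. The theorem is asymptotic, and the factors hidden in $n^{\pm\epsilon}$ may be large at practical sequence lengths.

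### 3.3 Discussions

**Where the exponent comes from.** The following informal picture guides the proof. Two queries with inner product $r$ select the same key with probability $n^{-\psi(r)+o(1)}$. If they do so in $k_u$ heads, their inner product moves as in (2). For $h=1$ and $\alpha=1/2$, consecutive collisions carry it through $0,\frac12,\frac34,\frac78,\dots$, at total probability about

$$n^{-1}\cdot n^{-1/3}\cdot n^{-1/7}\cdot n^{-1/15}\cdots=n^{-\Lambda}.$$

Such a pair is then unlikely ever to separate. Each layer fuses about $n^{2-\Lambda}$ pairs, so most tokens have fused after $n^{\Lambda-1}$ layers.

**Comparison with experiments.** The eight-layer experiment of Anonymous uses softmax, feed-forward blocks and moderate width, so Theorem 1 does not contradict it. The theorem shows that hardmax attention, skip connections and normalization do not by themselves produce such a decline in the regime considered here.

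## 4 Conclusion

In wide random hardmax networks without feed-forward blocks, orthonormal inputs attain the $0.63n$ barrier for polynomially many layers. When fusing a pair costs $\Lambda<2$, the critical depth is $n^{\Lambda-1+o(1)}$. The critical depth for $\Lambda\ge2$, the effect of feed-forward blocks, and widths comparable to $n$ are left open.

## References

A. Agazzi, G. Bruno, E. Mosig García, S. Saviozzi, and M. Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898, 2026.

A. Alcalde, G. Fantuzzi, and E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv:2407.01602, 2024.

A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, and L. Schmidt. Practical and optimal LSH for angular distance. *NeurIPS*, 2015.

Anonymous. On the limitation and redundancy of Transformers: A rank perspective. Manuscript under double-blind review.

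S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.

Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

L. Fedorov, M. E. Sander, R. Elie, P. Marion, and M. Laurière. Clustering in deep stochastic transformers. arXiv:2601.21942, 2026.

A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them: A unified theory of signal propagation at initialisation. arXiv:2505.24333, 2025.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

H. Koubbi, B. Geshkovski, and P. Rigollet. Homogenized transformers. arXiv:2604.01978, 2026.

M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

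T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.

L. Noci, S. Anagnostidis, L. Biggio, A. Orvieto, S. P. Singh, and A. Lucchi. Signal propagation in Transformers: Theoretical perspectives and the role of rank collapse. *NeurIPS*, 2022.

## A Related Work

The one-layer barrier and its reduction to an occupancy problem are due to Anonymous. Dong et al. (2021) prove doubly exponential collapse of token representations without skip connections. Noci et al. (2022) and Nait Saada et al. (2024) study collapse at initialization with uniform or diffuse attention. Fedorov et al. (2026), Koubbi et al. (2026) and Agazzi et al. (2026) analyze continuous-depth limits with small residual steps. Alcalde et al. (2024) treat hardmax clustering with deterministic weights.

The closest work on depth is Giorlandino & Goldt (2025). They model the scores by a Gaussian matrix with the product covariance used below, and derive a layer map for the mean overlap as $n\to\infty$. In the hardmax limit, their attention map leaves that overlap unchanged. Our theorem lets the depth grow polynomially with $n$. Its exponent comes from events that vanish in their limit.

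Several ingredients are borrowed. The collision exponent $\psi$ for independent keys is familiar from locality-sensitive hashing (Andoni et al., 2015). Hypercontractive bounds for correlated Gaussian maximizers appear in Chatterjee (2014). Averaging over independent sets, as in Lemma 4, follows the idea of Janson (2004). What is new here is the control of these estimates throughout the evolving network, and the resulting critical depth.

## B Proofs

The argument has four parts.

1. We replace the scores by Gaussians and keep one representative from each group of fused tokens.
2. We estimate one layer when the representatives satisfy a regularity condition.
3. We show that regularity lasts for $n^{1-\epsilon}$ layers, unless few representatives remain.
4. We bound the fusion rate from above and below.

We use two published inequalities.

**Gaussian Hölder inequalities** (Chen et al., 2015, Theorem 1). Let $\mathbf z_1,\dots,\mathbf z_k$ be jointly centered Gaussian vectors with block covariance $\mathbf T$. Let $f_i\ge0$ be measurable and $\varrho_i>0$. If $\mathbf T\preceq\operatorname{diag}(\varrho_i\mathbf T_{ii})$, then $\mathbb E\prod_if_i(\mathbf z_i)\le\prod_i\|f_i(\mathbf z_i)\|_{\varrho_i}$. Reversing the matrix inequality reverses the conclusion.

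**Normal comparison** (Leadbetter et al., 1983, Section 4.2). Let $\bar F$ be the standard Gaussian tail function. If $Z_1,\dots,Z_N$ are jointly Gaussian standard variables with absolute correlations $g_{kl}\le\beta<1$, then

$$\big|\mathbb P(\max_kZ_k\le z)-(1-\bar F(z))^N\big|\le C_\beta\sum_{k<l}g_{kl}\,e^{-z^2/(1+g_{kl})}.$$

Write $\mathbf G_\ell=\mathbf X_\ell\mathbf X_\ell^\top$, with entries $G_\ell(i,j)$, and $g_\ell=|G_\ell|$. Let $\mathcal F_\ell$ contain all randomness of the layers before $\ell$, including the auxiliary variables below. When $\ell$ is fixed, we drop it and mark time $\ell+1$ by a superscript $+$.

### B.1 Wide Layers and Fused Tokens

**Lemma 1.** *Given $\mathcal F_\ell$, layer $\ell$ can be coupled with independent centered Gaussian matrices $\mathbf Z^{(1)},\dots,\mathbf Z^{(h)}$, each with $\mathbb EZ_{ij}Z_{i'j'}=G(i,i')G(j,j')$. Outside an event of probability $O(n^{-7})$, the following hold for all indices:*

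$$\pi_s(i)=\arg\max_jZ^{(s)}_{ij},\qquad|Z^{(s)}_{ij}-Z^{(s)}_{ij'}|\le\|\mathbf x_j-\mathbf x_{j'}\|\log n,\tag{3}$$

$$\Big|G^+(i,i')-(1-\alpha)G(i,i')-\frac\alpha h\sum_sG(\pi_si,\pi_si')\Big|\le n^{-6}.\tag{4}$$

*Proof.* Write $\mathbf X=\mathbf G^{1/2}\mathbf O$ with $\mathbf O\mathbf O^\top=\mathbf I_n$. A score matrix is a positive multiple of $\mathbf G^{1/2}(\mathbf Q\mathbf K^\top/\sqrt{d_h})\mathbf G^{1/2}$, where $\mathbf Q,\mathbf K$ are independent standard Gaussian $n\times d_h$ matrices.

Given $\mathbf K$, the middle factor has independent rows of covariance $\boldsymbol\Sigma=\mathbf K\mathbf K^\top/d_h$. If $\|\boldsymbol\Sigma-\mathbf I\|_F\le1/2$, its relative entropy from a standard Gaussian matrix is at most $\frac n2\|\boldsymbol\Sigma-\mathbf I\|_F^2$. Since $\mathbb E\|\boldsymbol\Sigma-\mathbf I\|_F^2=n(n+1)/d_h$, Pinsker's inequality bounds the total variation distance by $O(n^{3/2}d^{-1/2})$. Couple each head separately. The second part of (3) is a Gaussian tail bound, and it fails with superpolynomially small probability.

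For (4), condition on the selections and apply Bernstein's inequality, first to the $\mathbf W_v^{(s)}$ and then to $\mathbf W_o$. Outside probability $O(n^2e^{-cd^{1/5}})$, the attention outputs have inner products $h^{-1}\sum_sG(\pi_si,\pi_si')+O(d^{-2/5})$, and their inner products with the input tokens are $O(d^{-2/5})$. Normalization adds an error of the same order. ∎

Call a layer *accurate* if (3) and (4) hold.

**Lemma 2.** *Fix $\ell,i,i'$, and put $\xi_t=\|\mathbf x_{t,i}-\mathbf x_{t,i'}\|$. Let $\nu\ge\ell$ be the first layer in which some head has $\pi_s(i)\ne\pi_s(i')$. For a constant $\lambda<1$, the process $\lambda^{-(t-\ell)}\xi_t\mathbf 1\{\nu\ge t\}$, $t\ge\ell$, is a supermartingale. Moreover, $\mathbb P(\nu<\infty\mid\mathcal F_\ell)\le Cn^2\xi_\ell$.*

*Proof.* Suppose the selections agree in layer $t$. Both tokens then receive the same attention output $\mathbf v$. If $\mathbf y,\mathbf y'$ are their values before normalization, then

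$$\xi_{t+1}\le\frac{\|\mathbf y-\mathbf y'\|}{\sqrt{\|\mathbf y\|\|\mathbf y'\|}}=\frac{\sqrt{1-\alpha}\,\xi_t}{\sqrt{\|\mathbf y\|\|\mathbf y'\|}}.$$

Given the selections, $\mathbf v=\mathbf u\mathbf W_o$ with $\mathbf u\sim\mathcal N(0,\mathbf I/d)$. Thus $\|\mathbf y\|\to1$ in probability. Projecting orthogonally to $\mathbf x_{t,i}$ gives $\mathbb E\|\mathbf y\|^{-2}\le d^2/(\alpha(d-2)(d-3))$. Hence $\mathbb E\|\mathbf y\|^{-1}\to1$, and likewise for $\mathbf y'$. Cauchy–Schwarz proves the first claim.

Given $\mathbf W_k^{(s)}$, the two queries order a fixed pair of keys differently with probability at most $\arccos(G_t(i,i'))/\pi\le\xi_t$. Their selections therefore differ with probability at most $hn^2\xi_t$. Sum over $t$ using the first claim. ∎

**Representatives.** Start with $S_0=[n]$. To obtain $S_{\ell+1}$ from $S_\ell$, repeatedly take two members at distance at most $n^{-6}$ at time $\ell+1$, *delete* one, and attach it to the other. This is bookkeeping and does not alter the network. Following the attachments defines $\mathrm{rep}_\ell:[n]\to S_\ell$. Put $m_\ell=|S_\ell|$.

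Let $\mathcal A$ be the event that every attached pair makes identical selections and stays within distance $n^{-4}$ at all times from its attachment on. There are fewer than $n$ attachments. Lemma 2 and the maximal inequality give $\mathbb P(\mathcal A)=1-O(1/n)$. On $\mathcal A$,

$$\|\mathbf x_{\ell,i}-\mathbf x_{\ell,\mathrm{rep}_\ell(i)}\|\le n^{-3}\quad\text{for all }i,\tag{5}$$

$$\operatorname{rank}\mathbf A_t^{(s)}\le m_\ell\quad\text{for all }t\ge\ell.\tag{6}$$

Define $\sigma_s(i)=\mathrm{rep}_\ell(\arg\max_jZ_{ij}^{(s)})$. In an accurate layer satisfying (5),

$$g^+(i,i')\le(1-\alpha)g(i,i')+\frac\alpha h\sum_sg(\sigma_si,\sigma_si')+3n^{-3}.\tag{7}$$

A pair *collides* in head $s$ if $\sigma_si=\sigma_si'$. If it collides in all heads of such a layer, then (4) gives $1-G^+\le(1-\alpha)(1-G)+3n^{-6}$. Together with Lemma 2, this yields the following fact.

**(F)** After $C\log n$ consecutive such layers, the pair is at distance $O(n^{-3})$. With conditional probability $1-o(1)$, one of its members has then been deleted by the end of $C\log n$ further layers.

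### B.2 One Layer at a Regular Time

It suffices to prove Theorem 1 for small $\epsilon$. Fix an even integer $P\ge8/\epsilon$, and let

$$\theta=(\log n)^{-2},\qquad\beta=\frac{1+\alpha}2,\qquad\beta_1=1-\frac{\alpha(1-\beta)}{2h},\qquad0<\eta\le\frac{\min\{\epsilon,\psi(\beta_1)\}}{20}.$$

Note that $\beta<\beta_1$, so $\psi(\beta)\ge20\eta$.

Members of $S$ are *neighbors* if $g(i,i')>\theta$. Each is its own neighbor, and its *degree* is its number of neighbors. Distinct members of $S$ are *close* if $g(i,i')>\beta$. A time is *regular* if the following hold.

- **(R0)** $m\ge n/\log n$, and (5) holds.
- **(R1)** $\sum_{i,j\in S}g(i,j)\le n^{2-\epsilon/2}$.
- **(R2)** $\Phi:=\sum_{i,j\in S}g(i,j)^P\le n^{1+\eta}$.
- **(R3)** At most $n^{1-\eta}$ members of $S$ have a close partner.

By (R2), at most $n^{1+2\eta}$ ordered pairs in $S$ have $g>\theta^2$. The matrix $(g(i,j)^P)$ is positive semidefinite by the Schur product theorem. By Cauchy–Schwarz, its row sums over $S$ are at most $\sqrt\Phi$. In particular, all degrees are at most $\theta^{-P}\sqrt\Phi=o(m)$.

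Let $S'$ consist of the members with no close partner and degree at most $n^{3\eta}$. Then $|S'|\sim m$.

In this subsection, we condition on a regular time and consider one head. All estimates are uniform over regular configurations. The probability $p_j=\mathbb P(\sigma i=j)$ does not depend on $i$. Write $p(J)=\sum_{j\in J}p_j$. Call a set *independent* if no two distinct members are neighbors.

**Lemma 3.**

*(i) $\max_jp_j\le(1+o(1))/m$.*

*(ii) Let $V\subset S$ have bounded size, and put $\varrho_i=\sum_{i'\in V}g(i,i')$. For any sets $J_i\subset S$,*

$$\mathbb P(\sigma i\in J_i\text{ for all }i\in V)\le\prod_{i\in V}p(J_i)^{1/\varrho_i}.$$

*If $V$ is independent and every $p(J_i)\ge n^{-2}$, the left side equals $(1+o(1))\prod_ip(J_i)$.*

*(iii) $|\sigma(S)|/m\to1-1/e$ in $L^1$.*

*(iv) A pair with $a=G(i,i')\ge0$ collides with probability at least $n^{-\psi(a)}(\log n)^{-3}$. If $1-a\le(\log n)^{-4}$, it collides with probability $1-o(1)$.*

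*Proof.* (i) Let $(Z_k)$ be one row. By (3) and (5), it suffices to show that, for $j\in S$,

$$\mathbb P\Big(Z_j\ge\max_{k\in S}Z_k-\frac2{\log n}\Big)\le\frac{1+o(1)}m.\tag{8}$$

Let $B$ be $S'$ with the neighbors of $j$ removed, so $|B|\sim m$. Put $M=\max_{k\in B}Z_k$ and $\zeta=|B|\bar F(M)$. Define $z_t$ by $|B|\bar F(z_t)=t$. For fixed $t$, we have $e^{-z_t^2}=n^{-2+o(1)}$. Splitting into non-neighbors and neighbors, the normal comparison error at $z_t$ is at most

$$n^{-\epsilon/2+o(1)}+n^{2\eta-\psi(\beta)+o(1)}=o(1).$$

Hence $\mathbb P(\zeta\ge t)\to e^{-t}$.

The function $\log\mathbb P(M\le z)$ is increasing and concave, by log-concavity of Gaussian measure. Also, $v\mapsto z_{e^v}$ is concave, because $\log\bar F$ is decreasing and concave. Thus $v\mapsto\log\mathbb P(\zeta\ge e^v)$ is concave. Its slope between $1$ and $2$ tends to $e-e^2<-4$. Therefore $\mathbb P(\zeta\ge t)\le Ct^{-4}$, and $\mathbb E\zeta\to1$.

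Take an independent standard Gaussian $Z'$, and set $\tilde Z_k=Z_k+G(j,k)(Z'-Z_j)$. The maximum $\tilde M$ of these variables over $B$ has the law of $M$ and is independent of $Z_j$. Outside probability $O(n^{-2})$, we have $|Z_j|,|Z'|\le2\sqrt{\log n}$, and then $|\tilde M-M|\le1/\log n$. On this range, a shift of $3/\log n$ changes the density of $Z_j$ by a factor $1+o(1)$. The left side of (8) is therefore at most $(1+o(1))\mathbb E\bar F(M)+O(n^{-2})$, as required.

(ii) The rows indexed by $V$ are $\mathbf G^{1/2}\mathbf z_i$, where the $\mathbf z_i$ have block covariance $\mathbf G_V\otimes\mathbf I$. Diagonal dominance gives $\mathbf G_V\preceq\operatorname{diag}(\varrho_i)$. For independent $V$, it also gives $\mathbf G_V\succeq(1-|V|\theta)\mathbf I$. Apply the Gaussian Hölder inequalities, and use $\theta\log n\to0$.

(iii) By (i), all but $o(m)$ keys have $p_j\sim1/m$. Let $J$ consist of one or two such keys. Queries in $S\setminus S'$ hit $J$ with total probability $o(1)$. Let $W$ count the $i\in S'$ that hit $J$ while none of their other neighbors in $S'$ does.

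Consider the $k$-th factorial moment of $W$. Tuples containing two neighbors contribute zero. Each other tuple contributes at most $(1+o(1))(|J|/m)^k$. In all but $o(m^k)$ tuples, no two members share a neighbor in $S'$. For such a tuple, (ii) bounds the probability that all its members and some further neighbor in $S'$ hit $J$ by

$$kn^{3\eta}m^{-k}n^{-\psi(\beta)+o(1)}=o(m^{-k}).$$

By the second part of (ii), the factorial moment tends to $|J|^k$. Thus $W$ is asymptotically Poisson with mean $|J|$.

The case $k=1$ also shows that $W$ counts every hit with probability $1-o(1)$. So $J$ is missed with probability $e^{-|J|}+o(1)$. This gives the first two moments of the number of missed keys, and Chebyshev's inequality finishes the proof.

(iv) Put $z=\sqrt{2\log n}$, and fix $j\in S'$. Write $Z_{ij},Z_{i'j}$ as $\sqrt{(1+a)/2}\,N_1\pm\sqrt{(1-a)/2}\,N_2$, with independent standard Gaussians $N_1,N_2$. Requiring $|N_2|\le1/z$ and $N_1\ge(z+1/z)\sqrt{2/(1+a)}$ shows that

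$$\mathbb P(Z_{ij}\ge z,\ Z_{i'j}\ge z)\ge c\,n^{-2/(1+a)}/\log n.$$

The variable $Z_{ik}-G(j,k)Z_{ij}$ is independent of both scores. Given the displayed event, another key $k\in S$ therefore has $Z_{ik}\ge Z_{ij}-1/\log n$ with probability at most

$$\bar F\big(z\sqrt{\psi(g(j,k))}-C/\log n\big).$$

These bounds sum to $O((\log n)^{-1/2})+n^{3\eta-\psi(\beta)+o(1)}=o(1)$. The same holds in row $i'$. With conditional probability $1-o(1)$, key $j$ thus wins within $S$ by a margin $1/\log n$ in both rows. By (3) and (5), this forces a collision at $j$, up to a superpolynomially small error. Summing over $j\in S'$ proves the first claim.

For the second claim, sum (8) over $j$. With probability $1-o(1)$, the winner within $S$ in row $i$ has margin $2/\log n$. With probability $1-o(1)$, the two rows differ entrywise by $O((\log n)^{-3/2})$. The same key then wins both rows by a margin $1/\log n$. ∎

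A pair of distinct members *jumps* in head $s$ if $g(\sigma_si,\sigma_si')>\theta^2$. Every collision is a jump. Parts (i) and (ii), summed over at most $n^{1+2\eta}$ key pairs, give

$$\mathbb P\big((i,i')\text{ jumps in head }s\big)\le n^{3\eta-\psi(g(i,i'))}.\tag{9}$$

By (ii), these bounds multiply over boundedly many pairs, provided that no member of one pair is a neighbor of a member of another. Also, (7) shows that neighbors with no jump in an accurate layer satisfy

$$g^+\le(1-\alpha+2\theta)\,g.\tag{10}$$

**Lemma 4.** *For $\Delta\ge1$, let $U_\Delta=\sum g(\sigma i,\sigma i')^P$, summed over ordered pairs of non-neighbors whose degrees are at most $\Delta$. For every fixed integer $K\ge1$,*

$$\|U_\Delta\|_K\le(1+o(1))\big(\Phi+4K\sqrt\Phi\,\Delta\log n+4K^2\Delta^2\log^2n\big).$$

*Proof.* Independently mark each token of degree at most $\Delta$ with probability $q=1/(\Delta\log n)$. Retain the marked tokens that have no other marked neighbor. Each pair in the sum is retained with probability at least $(1-o(1))q^2$. If $\hat U$ is the sum over retained pairs, Jensen's inequality gives $\|U_\Delta\|_K\le(1+o(1))q^{-2}\|\hat U\|_K$.

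Expand $\mathbb E\hat U^K$. A vertex set $V$ is retained with probability at most $q^{|V|}$, and only if it is independent. In that case, Lemma 3 bounds the law of its selections by $1+o(1)$ times the uniform law on $S^V$.

Under the uniform law, sum over the $K$ pairs one at a time. Pairs with two new vertices contribute at most $q^2\Phi$. Those with one new vertex contribute at most $4Kq\sqrt\Phi$, by the row sum bound. Those with none contribute at most $4K^2$. Hence

$$\mathbb E\hat U^K\le(1+o(1))\big(q^2\Phi+4Kq\sqrt\Phi+4K^2\big)^K.\qquad∎$$

### B.3 Propagation of Regularity

Let $\tau$ be the first time that is irregular or follows an inaccurate layer. It is a stopping time. Put $L=\lfloor n^{1-\epsilon}\rfloor$.

**Proposition 2.** *$\mathbb P(\tau\le L,\ m_\tau\ge n/\log n)\to0$.*

*Proof.* Put $T=\lceil\log^3n\rceil$, and fix an integer $K\ge2/\eta$. A pair is *stale* at time $\ell\ge T$ if it is close at all times $\ell-T,\dots,\ell$.

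Let $\mathcal H_\ell\in\mathcal F_\ell$ be the event that $\tau\ge\ell$, all layers before $\ell$ are accurate, and no pair is stale at any time up to $\ell$. Then $\mathcal H_{\ell+1}$ implies $\mathcal H_\ell$ and regularity at time $\ell$. For fixed $w\ge1$ and all $x,y\ge0$, we will use

$$(x+y)^w\le(1+o(1))x^w+(2y\log n)^w,\tag{11}$$

which follows by comparing $y$ with $x/\log n$.

*Step 1: no pair becomes stale.* Follow a pair that is close at some time before $\tau$. In each regular layer, outside probability $n^{-c}$, two things hold:

- no $\sigma_s(i)$ has a close partner, by (R3) and Lemma 3(i);
- if $g(i,i')\le\beta_1$, the pair has no jump, by (9).

Suppose both hold for $C\log n$ layers. If some head fails to collide, then (7) gives $g^+\le\beta_1$. By (10), the pair ceases to be close after $O(1)$ further layers. If all heads keep colliding, (F) applies.

Thus, with conditional probability at least $1/2$, within $O(\log n)$ layers the pair ceases to be close, loses a member, or reaches time $\tau$. A given pair is therefore stale at a given time $\ell$, with $\ell\le\tau$, with probability at most $e^{-c\log^2n}$. A union bound excludes stale pairs up to time $L\wedge\tau$.

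Let $Y_t$ be the set of ordered pairs of distinct neighbors at time $t$ that are not close and that jump in layer $t$. By (7), non-neighbors have $g^+\le\alpha+o(1)<\beta$. Together with (10), this shows that on $\mathcal H_\ell$,

$$\text{every pair close at time }\ell\text{ lies in some }Y_t\text{ with }\ell-T\le t<\ell.\tag{12}$$

Here and below, negative times are omitted.

*Step 2: condition (R1).* Define arrays $D_\ell:S_\ell^2\to[0,1]$, starting from the identity. With $w=1+\eta$, put $\Psi_\ell=\sum D_\ell^w$ and $\delta_\ell=(n^{\eta-2}\Psi_\ell)^{1/w}$, and set

$$D^+(i,i')=(1-\alpha)D(i,i')\mathbf 1\{D(i,i')>\delta\}+\frac\alpha h\sum_sD(\sigma_si,\sigma_si').$$

Induction using (7) gives $g_\ell\le D_\ell+\sum_{t<\ell}(\delta_t+3n^{-3})$ on $\mathcal H_\ell$. Hölder's inequality gives $\sum D_\ell\le n^2\delta_\ell$. Hence, for $\ell\le L$,

$$n^{-2}\sum_{S_\ell^2}g_\ell\le\sum_{t\le\ell}\delta_t+3n^{-2}\quad\text{on }\mathcal H_\ell.\tag{13}$$

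At a regular time, neighbors contribute at most $n^{1+2\eta}$ to $\Psi^+$. Non-neighbors satisfy $\mathbb ED(\sigma i,\sigma i')^w\le(1+o(1))\Psi/m^2$, by Lemma 3. At most $n^{2-\eta}$ pairs have $D>\delta$. Apply (11) to those pairs, and apply convexity to the average over heads. This gives

$$\mathbb E[\Psi^+\mid\mathcal F_\ell]\le n^{1+2\eta}+\big((1-\alpha)^w+\alpha^w+o(1)\big)\Psi.$$

The coefficient of $\Psi$ stays below a constant less than one. Therefore $\mathbb E[\Psi_\ell\mathbf 1\{\tau\ge\ell\}]=O(n^{1+2\eta})$, and Jensen's inequality gives $\mathbb E[\delta_\ell\mathbf 1\{\tau\ge\ell\}]=O(n^{4\eta-1})$. With probability $1-o(1)$, we have $\sum_{t\le L\wedge\tau}\delta_t\le n^{5\eta-\epsilon}$. Then (13) gives (R1) whenever $\ell\le L$ and $\mathcal H_\ell$ holds.

*Step 3: condition (R2).* First condition on a regular time. We have $|Y|\le\theta^{-P}\Phi$, and (9) gives $\mathbb E|Y|\le n^{-c}\Phi$. After decreasing $c$, it follows that $\big\||Y|\big\|_K\le n^{-c}\Phi$.

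Call a pair of non-neighbors *ordinary* if $g\le n^{-\epsilon/4}$ and both degrees are at most $n^{7\eta}$. Let $U^{(s)}$ be the sum of $g(\sigma_si,\sigma_si')^P$ over ordinary pairs. Let $\tilde U^{(s)}$ be the same sum over the other non-neighbors.

Since $\Phi\ge m$ and $7\eta<1/2$, Lemma 4 gives $\|U^{(s)}\|_K\le(1+o(1))\Phi$.

By (R1) and (R2), the sum $\tilde U^{(s)}$ has at most $n^{2-\epsilon/4}+2n^{2-5\eta}$ terms. Lemma 3 thus gives $\|\tilde U^{(s)}\|_1\le n^{-c}\Phi$. Lemma 4 with $\Delta=\theta^{-P}\sqrt\Phi$ gives $\|\tilde U^{(s)}\|_{2K}\le n^{o(1)}\Phi$. Interpolation yields $\|\tilde U^{(s)}\|_K\le n^{-c}\Phi$, with a smaller $c$.

Now bound $\Phi_{\ell+1}$ on $\mathcal H_{\ell+1}$, one class of pairs at a time.

- Diagonal pairs, close pairs and pairs in $Y_\ell$ contribute at most one each. The close pairs are counted by (12).
- The remaining neighbors obey (10).
- For ordinary pairs, apply (11) to (7) with $x$ the attention term. The $y$ terms total at most $n$, because $P\ge8/\epsilon$.
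- For the other non-neighbors, apply (11) to (7) with $x=(1-\alpha)g$.

The result is

$$\Phi_{\ell+1}\le3n+\sum_{t=\ell-T}^{\ell}|Y_t|+\big((1-\alpha)^P+o(1)\big)\Phi_\ell+\frac1h\sum_s\Big[(\alpha^P+o(1))U^{(s)}+(4\log n)^P\tilde U^{(s)}\Big].$$

Take unconditional norms, and write $\phi_\ell=\|\Phi_\ell\mathbf 1_{\mathcal H_\ell}\|_K$. Then

$$\phi_{\ell+1}\le3n+\big((1-\alpha)^P+\alpha^P+o(1)\big)\max_{t\le\ell}\phi_t.$$

Since $\phi_0=n$, we get $\phi_\ell=O(n)$ uniformly in $\ell$. Hence $\mathbb P(\mathcal H_\ell,\ \Phi_\ell>n^{1+\eta})=O(n^{-2})$, and the sum over $\ell\le L$ is $o(1)$.

*Step 4: condition (R3).* At a regular time, let $B$ be the set of tokens of degree above $n^{7\eta}$. Then $|B|\le n^{1-5\eta}$.

Call a token *light* if its row sum in $(g^P)$ is at most $n^{3\eta}$. All but $n^{1-2\eta}$ tokens are light. If $N$ is the set of light neighbors of one token, positive semidefiniteness gives

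$$(|N|\theta^P)^2\le\sum_{k,l\in N}g(k,l)^P\le|N|n^{3\eta}.$$

So at most $n^{1-2\eta+o(1)}$ tokens have a neighbor in $B$. These include both members of every pair in $Y$ that meets $B$.

For one head, let $Y'$ be the number of pairs in $Y$ that avoid $B$ and jump in that head. Expand $\mathbb EY'^K$, and process the pairs in order. At each stage, at most $4Kn^{14\eta}$ candidate pairs contain a neighbor of a member of an earlier pair. Bound their indicators by one, and use the product form of (9) for the others. This gives

$$\mathbb EY'^K\le\big(n^{1+5\eta-\psi(\beta)}+4Kn^{14\eta}\big)^K\le n^{(1-3\eta)K}.$$

Thus $Y'\le n^{1-2\eta}$ outside probability $n^{-2}$. With probability $1-o(1)$, every $Y_t$ with $t<L\wedge\tau$ therefore involves at most $n^{1-2\eta+o(1)}$ tokens. By (12), condition (R3) then holds whenever $\ell\le L$ and $\mathcal H_\ell$ holds.

*Conclusion.* With probability $1-o(1)$, the event $\mathcal A$ holds, the first $L$ layers are accurate, and the conclusions of Steps 1–4 hold. If also $\tau\le L$, then $\mathcal H_\tau$ holds, and so (5) and (R1)–(R3) hold at time $\tau$. The only remaining reason for stopping is $m_\tau<n/\log n$. ∎

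### B.4 Proofs of the Main Results

*Proof of Proposition 1.* A schedule has infinitely many nonzero terms, and zero terms do not increase $r$. Its $(u+1)$-th nonzero term therefore occurs at $r\le1-(1-\alpha)^u$. Since $\psi$ is decreasing, the cost is at least $\sum_u\psi(1-(1-\alpha)^u)>1$. The schedule $k_u\equiv h$ costs $h$ times this convergent sum. This proves $1<\Lambda<\infty$ and the formula for $h=1$.

Next, (2) gives $r_{u+1}-r_u\le\alpha(k_u/h)(1-r_u)$. Hence

$$k_u\psi(r_u)\ge\frac h\alpha\cdot\frac{r_{u+1}-r_u}{1+r_u}\ge\frac h\alpha\log\frac{1+r_{u+1}}{1+r_u}.$$

Summing over $u$ gives $\Lambda\ge(h\log2)/\alpha$. ∎

*Proof of Theorem 1(a).* Put $L_-=\lfloor n^{\gamma-\epsilon}\rfloor\le L$, $\kappa=\alpha\epsilon/(8h)$ and $R=\lceil4/\kappa\rceil$. Choose $\eta$ so that also $3R\eta\le\epsilon/4$.

Fix a pair. We bound the probability that it first reaches $g>1-\kappa$ at a time $t\le L_-\wedge\tau$, with both members in $S_{t-1}$ and all earlier layers accurate.

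Let $t_0<t$ be the last earlier time with $g\le\theta$. By (10), there cannot be $\log n$ consecutive layers without a jump between $t_0$ and $t$. Count jumps in different heads separately. Given $t_0$, there are thus only $n^{o(1)}$ possibilities for the layers and heads of the first $R$ jumps. If there are fewer than $R$ jumps, there are $n^{o(1)}$ possibilities for the whole pattern, including $t$.

Suppose there are at least $R$ jumps. Before time $t$, we have $\psi(g)\ge\kappa/2$. By (9) and the conditional independence of the heads, each specified pattern has probability at most

$$n^{R(3\eta-\kappa/2)}\le n^{-2+\epsilon/4}.$$

Suppose instead that there are fewer. Let $k_u$ be the number of jumps in layer $t_0+u$, and define $r_u$ by (2). Induction using (7) gives $g_{t_0+u}\le r_u+\theta$. In particular, $r_{t-t_0}\ge1-2\kappa$. Continuing with $k_u=h$ produces a schedule, at an additional cost of at most $2h\kappa/\alpha=\epsilon/4$. The pattern therefore costs at least $\Lambda-\epsilon/4$. Since $|\psi'|\le2$ on $[0,\infty)$, (9) bounds its probability by $n^{-\Lambda+\epsilon/2+o(1)}$.

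Summing over $t_0$ and the patterns bounds the probability for our pair by

$$L_-\,n^{-\min\{\Lambda,2\}+\epsilon/2+o(1)}\le n^{-1-\epsilon/2+o(1)}.$$

When the layers are accurate, distinct deletions require distinct pairs of this kind. By Markov's inequality, $m_{L_-\wedge\tau}\ge n-n^{1-\epsilon/4}$ with probability $1-o(1)$. Proposition 2 then gives $\mathbb P(\tau>L_-)\to1$.

Thus, uniformly in $\ell\le L_-$, time $\ell$ is regular and $m_\ell\ge n-n^{1-\epsilon/4}$ with probability $1-o(1)$. This event lies in $\mathcal F_\ell$. In an accurate layer,

$$|\sigma_s(S)|\le\operatorname{rank}\mathbf A_\ell^{(s)}\le|\sigma_s(S)|+2(n-m).$$

Lemma 3(iii) completes the proof. ∎

*Proof of Theorem 1(b).* We may assume $\epsilon\le(2-\Lambda)/2$. Then $L_+=\lfloor n^{\Lambda-1+\epsilon}\rfloor\le L$.

Choose a schedule of cost below $\Lambda+\epsilon/2<2$. By replacing a distant tail, we may assume that $k_u=h$ for all large $u$. Remove any initial zeros. Since $\psi(0)=1$ and the cost is below $2$, we then have $k_0=1$.

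Divide $[0,L_+]$ into windows of length $C\log n$, with $C$ large. Consider a window starting at a time $t<\tau$. In layer $t$, pair up as many members of $S_t$ as possible within the fibers of $\sigma_1$. This gives at least $(m_t-|\sigma_1(S_t)|)/2$ disjoint colliding pairs. By Lemma 3(iii), their expected number is at least $m_t/6$.

Call one of these pairs *successful* if, within the window, one of its members is deleted or time $\tau$ is reached. We claim that

$$\mathbb P(\text{success}\mid\mathcal F_{t+1})\ge n^{1-\Lambda-\epsilon/2-o(1)}.\tag{14}$$

Until success occurs, all times are regular and all layers are accurate. In particular, (4) shows that all Gram entries are at least $-n^{-5}$. In layer $t+u$, for $u\ge1$, require the pair to collide in the first $k_u$ heads. As long as these requirements are met, (4) and (5) give $G_{t+u}(i,i')\ge r_u-O(n^{-5})>0$.

After $O(\log\log n)$ layers, we have $1-G\le(\log n)^{-4}$. By Lemma 3(iv), the requirements up to that point are met, or success occurs earlier, with probability at least

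$$n^{-\sum_{u\ge1}k_u\psi(r_u)}\,e^{-O((\log\log n)^2)}.$$

Each later requirement holds with conditional probability $1-o(1)$. The remaining $O(\log n)$ layers therefore cost a factor $(1-o(1))^{O(\log n)}=n^{-o(1)}$. Fact (F) now proves (14).

Each window starting before $\tau$ thus has at least $n^{2-\Lambda-\epsilon/2-o(1)}$ successes in expectation. On the other hand, there are at most $2n$ successes in total. Indeed, the pairs in a window are disjoint, fewer than $n$ tokens are ever deleted, and only one window reaches $\tau$. Consequently,

$$\Big\lfloor\frac{L_+}{C\log n}\Big\rfloor\,\mathbb P(\tau>L_+)\,n^{2-\Lambda-\epsilon/2-o(1)}\le2n,$$

and $\mathbb P(\tau>L_+)\le n^{-\epsilon/2+o(1)}$.

By Proposition 2, with probability $1-o(1)$ we have $\tau\le L_+$ and $m_\tau<n/\log n$. On $\mathcal A$, inequality (6) then bounds the rank of every head in every later layer. ∎
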